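# Auditing Accuracy Guarantees for Crowdsourced Classification without Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a taskmaster who has labelled $K$ binary tasks by majority voting can verify, without ground truth, that the expected number of wrong labels is below a target $M$. The task difficulties are arbitrary and unknown. We propose an algorithm, CrowdAudit, and prove that it is optimal up to constants. If every task has at least $\ln K$ responses, the error can be verified to within a factor of
$$1+\Theta\!\left(\frac{\sqrt{\ln K}}{\ln M}\right)$$
and no better. A constant factor is therefore attainable exactly when $M\ge e^{\Omega(\sqrt{\ln K})}$. We also determine the value of buying more responses. With $n$ responses per task, $\ln K\le n\le M^2$, and $Q$ further responses chosen adaptively, the best factor has order $1+\min\{\sqrt{\ln K}/\ln M,\sqrt{n/Q}\}$. Thus one extra task's worth of responses audits the whole project to within a constant factor.

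**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent Agents

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Majority Voting, Error Certification, Lower Bounds

## 1. INTRODUCTION

Crowdsourcing systems obtain reliable labels by buying several responses to each task and fusing them. Tran-Thanh, Venanzi, Rogers and Jennings [12] studied how to divide a budget among such tasks in advance. Their algorithm, CrowdBudget, comes with a bound on the expected number of wrong labels. The bound depends on the hardest task's margin $d_{\min}$, which the taskmaster does not know and hence cannot substitute into it.

This raises the question of how much accuracy the taskmaster can *verify* once the responses have arrived. Take the habitat monitoring project described in [12]. Its sponsor may want evidence that at most about $M$ sites have been misclassified. There are no expert labels, since avoiding experts was the purpose of the project. The evidence must come from the crowd.

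The difficulty is that a close vote has two explanations. The task may be ambiguous, so that its label is wrong about half of the time. Or it may be one of very many easy tasks, a few of which look close by chance. These explanations can produce the same number of ties and very different numbers of errors. To our knowledge, the factor to within which the error can be verified has not been determined before. Our contributions are as follows:

- We formulate the auditing problem in the model of [12], and develop CrowdAudit, which needs no additional responses.
- We prove a matching lower bound for all audits. This reveals a threshold at $M=e^{\Theta(\sqrt{\ln K})}$.
- We determine, up to constants, the trade-off between the number of additional responses and the quality of the audit.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithms and their guarantees, and Section 5 compares them with simpler methods. Section 6 concludes. All proofs are in the appendix.

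## 2. RELATED WORK

Error bounds for budgeted crowdsourcing [5, 6, 12] are expressed through parameters of the crowd and of the tasks. When responses are independent given the true label, accuracies can be estimated without ground truth [4], but that assumption excludes tasks of varying difficulty. When answers can be marked against the truth, the accuracy of an $n$-vote majority is identified from $n$ answers per task [8]. Here they cannot be marked.

Another line of work learns the population of task parameters. With $n$ responses per task, Tian *et al.* [11] and Vinayak *et al.* [13] obtain Wasserstein error of order $\max\{1/n,1/\sqrt{n\ln K}\}$ at best. For our problem this gives an additive error of order $K/\sqrt{\min\{n,\ln K\}}$, which is uninformative when $M\ll K/\sqrt{\ln K}$. A recent preprint [15] derives minimax rates for voting accuracy under a regularity condition on the population. These rates are also additive, and are at least $K^{-1/2}$ per task. Our bounds are multiplicative, assume no regularity, and remain tight down to constant $M$.

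The closest question is that of counting sign errors in multiple testing. Yu and Hoff [14] control these errors by declining to report uncertain signs, or by fitting a parametric prior. Loper and Regier [9] bound them, under weaker assumptions than ours, by twice the disagreement with an independent replicate. We determine what can be done with no replicate, and how little new data suffices.

Our proofs build on several known ideas. Polynomial approximation paired with moment-matched priors is due to Lepski *et al.* [7] and Cai and Low [2]; see Polyanskiy and Wu [10] for the general duality. The second construction in our proof of Theorem 2 is the standard one of this kind. Hiding a perturbation behind a common background is familiar from closeness testing [1]. The matching property in Lemma 9 is a form of the Chebyshev–Markov–Stieltjes separation theorem.

## 3. MODEL DESCRIPTION

Following [12], task $k\in\{1,\dots,K\}$ has an unknown answer $t_k\in\{0,1\}$ and receives $n_k\ge1$ responses, where $n_k$ is fixed in advance. All responses are independent, and those to task $k$ are Bernoulli with an unknown mean $\mu_k$. The only assumption on the means is $|\mu_k-t_k|<\frac12$. Labels are chosen by majority, and we break ties with a fair coin. Let $\Delta$ be the number of wrong labels, let $\mathcal E=\mathbb E[\Delta]$, and let $n_{\min},n_{\max}$ be the extreme values of $n_k$.

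**Definition 3.1 (Audit).** *An $(M,\rho)$-audit is a possibly randomised test of the responses. It must accept with probability at least $2/3$ whenever $\mathcal E<M$, and reject with probability at least $2/3$ whenever $\mathcal E>\rho M$. Let $\rho^*(M)$ be the infimum of the $\rho\ge1$ for which one exists. Define $\rho_Q^*(M)$ likewise for audits that may also request at most $Q$ further responses in total, one at a time, on tasks of their choice.*

In both cases $\mathcal E$ refers to the original labels. Our lower bounds use crowds of identical users, so user profiles do not help.

Consider a task with $n$ responses and write $2\mu-1=\tanh\theta$. Its *lead* $S$ is the number of ones minus the number of zeros. Let $\pi_s$ be the probability that $S=s$ for fair coins. Then
$$P_\theta\{S=s\}=\pi_se^{s\theta}w(\theta),\qquad w(\theta)=(\cosh\theta)^{-n},\tag{1}$$
and the probability of a wrong label is
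$$p(\theta)=w(\theta)R(\theta),\qquad R(\theta)=\tfrac12\sum_s\pi_se^{-|s\theta|}.\tag{2}$$
We allow $\theta=\pm\infty$, where $p=0$. We also allow $\theta=0$, where $p=\frac12$. This does not change $\rho^*$ or $\rho^*_Q$, because all probabilities are continuous in the $\mu_k$ and the conditions on $\mathcal E$ in Definition 3.1 are strict.

Throughout, $L=\ln(K/M)$ and $\ell=\ln M$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The constants $\kappa$, $C_1$, $C_2=C_1+12$ and $C_3$ are absolute and fixed, and $M_0$ is a sufficiently large absolute constant.

## 4. AUDITING THE ESTIMATION ERROR

We describe the algorithms in Section 4.1 and analyse them in Section 4.2.

### 4.1 The CrowdAudit Algorithm

We would like a score $f(S)$ whose mean is $p(\theta)$. None exists, since $p$ has a corner at $\theta=0$. CrowdAudit instead uses a score whose mean matches $p$ up to a multiplicative error on an interval $|\theta|\le a$. The interval is just wide enough that all tasks outside it are negligible together. A degree parameter $r$ balances the approximation error against the variance. The score is constructed in Lemma 7.

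**Algorithm 1** CrowdAudit

1. **Inputs:** leads $S_k$, allocation $n_k$, target $M$.
2. Set $r=\lfloor\kappa\min\{\ell,n_{\min}\}\rfloor$. If $r=0$, accept.
3. Set $\delta=2\sqrt{L+C_2r}\,/\,r$.
4. For each $k$, find $a_k>0$ with $n_k\ln\cosh a_k=L+C_2r$. Let $f_k$ be the score with parameters $(n_k,a_k,r)$.
5. Accept if and only if $\sum_kf_k(S_k)\le(1+(C_1+2)\delta)M$.

When further responses are available and all $n_k=n$, we use a second procedure. It relies on the fact that the time a close task takes to produce a clear winner measures the errors that the task represents.

**Algorithm 2** Recount

1. Set $h=\lfloor\min\{\sqrt{Q/C_3},\sqrt n\}\rfloor$.
2. Select each task with $|S_k|\le1$ independently with probability $h/M$.
3. For each selected task in turn, buy responses until the lead among its new responses reaches $\pm h$.
4. Accept if this finishes within $C_3h^2$ responses in total. Otherwise stop at that limit and reject.

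### 4.2 Performance Analysis

**THEOREM 1 (MAIN RESULT 1).** *Let $M_0\le M\le K$ and $n_{\min}\ge\ln(K/M)$. Then* CrowdAudit *is an $(M,\rho)$-audit with*
$$\rho=1+C\left(\frac{\sqrt{\ln K}}{\ln M}+\frac1{\sqrt{n_{\min}}}\right),$$
*and each of its two error probabilities is at most $e^{-\sqrt M}$.*

**THEOREM 2 (MAIN RESULT 2).** *Let $M_0\le M\le K/16$ and $n_{\min}\ge\ln(K/M)$. Then*
$$\rho^*(M)\ge1+c\left(\frac{\sqrt{\ln K}}{\ln M}+\frac1{\sqrt{n_{\max}}}\right).$$

The bounds match for every uniform allocation in this range. They also match for every allocation with $n_{\min}\ge\ln K$, however unequal, since the first term then dominates. In that case the factor is $1+o(1)$ if $\ln M\gg\sqrt{\ln K}$. It is unbounded if $\ln M\ll\sqrt{\ln K}$, however large the $n_k$ are.

The condition on $n_{\min}$ covers every case in which the exponential guarantee of CrowdBudget promises at most $M\le K/16$ errors. That guarantee is $Ke^{-2\bar nd_{\min}^2}$, where every task receives at least $\lfloor\bar n\rfloor$ responses [12, Theorem 1]. As $d_{\min}\le\frac12$, it is at most $M$ only if $\bar n\ge2L$.

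The intuition for the threshold is as follows. Tasks with $|\theta|$ near $b\approx\sqrt{2L/n}$ are so easy that $K$ of them cause only about $M$ errors. Near a tie, however, the number of them with lead $s$ grows like $e^{b|s|}$. Its fluctuations hide the ambiguous tasks outside a window $|s|\lesssim\ell/b$. Recognising ambiguous tasks requires a window of width $\sqrt n$, and the ratio of the two widths is about $\sqrt L/\ell$.

No target needs to be specified in advance:

**COROLLARY 3.** *Let $K\ge2$, $n_{\min}\ge\ln K$ and $0<\beta<\frac12$. Put $\bar M=\max\{\mathcal E,\lceil C\ln^2(1/\beta)\rceil\}$. There is a number $\hat U$, computed from the responses, such that with probability at least $1-\beta$,*
$$\max\{\Delta,\mathcal E\}\le\hat U\le\left(1+C\frac{\sqrt{\ln K}}{\ln\bar M}\right)\bar M .$$

Theorems 2 and 4 of [12] also attach a probability to a bound on $\mathcal E$. Those statements cannot be read literally, because they give $\mathcal E=0$ at finite budgets, whereas under majority voting $\mathcal E$ is a fixed positive number if some $\mu_k\in(0,1)$. We do not use them. In Corollary 3 it is the bound that is random.

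We next allow the audit to buy responses.

**THEOREM 4 (MAIN RESULT 3).** *Let $M_0\le M\le K/16$, and let all $n_k=n$ with $\ln(K/M)\le n\le M^2$. For every $Q\ge1$,*
$$\rho_Q^*(M)=\Theta\!\left(1+\min\left\{\frac{\sqrt{\ln K}}{\ln M},\ \sqrt{\frac nQ}\right\}\right)$$
*with absolute constants. The better of* CrowdAudit *and* Recount *attains this order.*

Below the threshold, then, $\Theta(n)$ further responses are necessary and sufficient for a constant factor. With uniform costs, this is a fraction $\Theta(1/K)$ of the original budget. The theorem also shows that combining the two algorithms can gain only a constant.

## 5. COMPARATIVE EVALUATION

We compare our algorithms analytically with three simpler methods, taking all $n_k=n$. We have not run experiments or optimised the constants.

### 5.1 Benchmarks

- *Plug-in:* Insert the observed margins into Hoeffding's bound, giving $\sum_ke^{-S_k^2/2n}$. If all $\theta_k=z/\sqrt n$ with $z>0$ and $n\to\infty$, its mean tends to $Ke^{-z^2/4}/\sqrt2$, while $\mathcal E$ tends to at most $Ke^{-z^2/2}/2$. In this limit it reports at least $\sqrt{K\mathcal E}$ errors on average.
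- *Replicate:* Relabel a random fraction $\eta$ of the tasks and count disagreements, in the spirit of [9]. The count has mean between $\eta\mathcal E$ and $2\eta\mathcal E$. A constant factor therefore needs $\eta=\Omega(1/M)$, or $\Omega(nK/M)$ responses. Recount needs $O(n)$.
- *Ties:* Count the tasks with $S_k=0$.

### 5.2 Few Responses per Task

The last method becomes optimal far outside the range of Theorems 1 and 2, when $n$ and $M$ are fixed and $K$ grows.

**THEOREM 5.** *Fix $n$ and $M\ge M_0$. If $n$ is odd, then $\rho^*(M)\to\infty$ as $K\to\infty$. If $n$ is even, then* Ties *achieves the factor $(1+C/\sqrt M)\,2^n/\binom n{n/2}$ for every $K$, and*
$$\liminf_{K\to\infty}\rho^*(M)\ge\left(1-\frac C{\sqrt M}\right)\frac{2^n}{\binom n{n/2}}.$$

Raising $n$ from an odd number to the next even number does not change the accuracy of majority voting. In this limit, however, it is what makes the accuracy verifiable.

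## 6. CONCLUSIONS AND FUTURE WORK

We determined how closely the error of majority voting can be verified when task difficulties are arbitrary. With at least $\ln K$ responses per task, the collected responses give a constant factor precisely when $M\ge e^{\Omega(\sqrt{\ln K})}$. Below that threshold, and in the range of Theorem 4, a recount costing about one task is necessary and sufficient.

Several questions remain open. These include the leading constants, the transition between Theorems 2 and 5 when $n\ll\ln(K/M)$, and optimal recounts when costs differ or $n>M^2$.

## APPENDIX: PROOFS

Put $\varepsilon=M/K$. Call $s$ *admissible* if $|s|\le n$ and $s\equiv n\pmod2$. For such $s$, the standard Stirling bounds give
$$(2n)^{-1/2}e^{-s^2/n}\le\pi_s\le n^{-1/2}.\tag{3}$$
We also use $\ln\cosh3>2$, and $a^2/4\le\ln\cosh a\le a^2/2$ for $0\le a\le3$.

**LEMMA 6.** *Let $z=\sqrt n|\theta|$.*

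1. *$R$ is even and decreasing in $|\theta|$, $R(0)=\frac12$, and $\ln R$ is $\sqrt n$-Lipschitz.*
2. *$c/(1+z)\le R(\theta)\le C/(1+z)$ for $|\theta|\le3$.*
3. *$R(\theta)\le(1+C\sqrt n|\theta-\theta'|)R(\theta')$ for $|\theta|,|\theta'|\le3$.*
4. *$c\min\{1,z\}\le\frac12-R(\theta)\le z$.*

*Proof.* We have $R(\theta)=\frac12\mathbb E_0e^{-|S\theta|}$. This is log-convex on $[0,\infty)$, with logarithmic derivative $-\mathbb E_0|S|\ge-\sqrt n$ at $0$, which gives part 1.

By (3), $R(\theta)\le\frac12n^{-1/2}(1+2/|\theta|)$. With $R\le\frac12$, this gives the upper bound in part 2. For the lower bound, let $u=\max\{1,\min\{\sqrt n,1/|\theta|\}\}$. At least $u/2$ admissible $s$ have $|s|\le u$, and each contributes at least $c/\sqrt n$ to (2).

Part 3 follows from part 1 if $\sqrt n|\theta-\theta'|\le1$, and from part 2 otherwise. Part 4 follows from $\mathbb E_0|S|\le\sqrt n$ and the Paley–Zygmund bound $P_0\{|S|\ge\sqrt n/2\}\ge3/16$. □

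**LEMMA 7 (The score).** *Let $r\ge1$ be an integer, $0<a\le3$, and $T=a\sqrt n$ with $T^2\ge24r$. There is a function $f$, vanishing at $\pm n$, such that $|f|\le Te^{C_1r}$ and:*

1. *for $|\theta|\le a$, we have $p(\theta)\le\mathbb E_\theta f\le(1+C_1T/r)p(\theta)$ and $\mathbb E_\theta|f|\le e^{C_1r}\mathbb E_\theta f$;*
2. *for $a\le|\theta|<\infty$, we have $\mathbb E_\theta|f|\le e^{C_1r|\theta|/a}w(\theta)$.*

*Proof. Construction.* Put $\lambda=\max\{1,T/r\}$, $\eta=\min\{1,T/r\}$ and $j=\lceil1/a\rceil$. Then $1\le ja\le4$ and $1\le\eta r=T/\lambda\le r$.

Let $W(\theta)$ be the average of $e^{s\theta}$ over the integers $|s|\le j$ with $s\equiv n\pmod 2$. There are at least $j$ of these. The function $W$ is even, $W\ge1$, and $\ln W$ is $j$-Lipschitz. Let $g(\theta)=R(\theta/\lambda)/W(\theta)$. By Lemma 6(3),
$$g(\theta)\le\bigl(1+C\eta r|\theta-\theta'|/a\bigr)g(\theta')\qquad(|\theta|,|\theta'|\le a).$$

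Let $v(\theta)=\sinh(j\theta)/\sinh(ja)$, and define $\theta(\phi)$ by $v(\theta(\phi))=\cos\phi$. Its derivative is at most $\sinh(ja)/j\le7a$ in absolute value. Hence $G(\phi)=g(\theta(\phi))$ is even, has period $\pi$, and satisfies
$$G(\phi)\le(1+C\eta r|\phi-\phi'|)\,G(\phi').$$

The Jackson kernel $J(\psi)\propto(\sin(r\psi/2)/\sin(\psi/2))^4$ is a probability density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree $2r-2$, and $\int|\psi|J(\psi)\,d\psi\le C/r$ [3]. Therefore
$$G/(1+C\eta)\le G*J\le(1+C\eta)G,$$
where the lower bound uses Jensen's inequality. By the symmetries of $G$, the convolution is an even polynomial in $\cos\phi$ of degree at most $2r-2$. Multiply this polynomial by $1+C\eta$ and call the result $P$. Then $F(\theta)=W(\theta)P(v(\theta))$ satisfies
$$R(\theta/\lambda)\le F(\theta)\le(1+C\eta)R(\theta/\lambda)\qquad(|\theta|\le a).\tag{4}$$

Expand $F(\theta)=\sum_sF_se^{s\theta}$. Since $P$ is even, every $s$ that occurs has the parity of $n$. Also $|s|<2rj\le8r/a\le n$. We may thus set $f(s)=F_s/\pi_s$, and (1) gives $\mathbb E_\theta f=w(\theta)F(\theta)$.

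*Mean.* We have $R(\theta)\le R(\theta/\lambda)$, with equality if $T\le r$. If $T>r$, Lemma 6(2) gives $R(\theta/\lambda)\le C\lambda R(\theta)$. With (4), this proves the bounds on $\mathbb E_\theta f$.

*Size.* Since $|P|\le C$ on $[-1,1]$, its Chebyshev coefficients are at most $C$. The absolute values of its ordinary coefficients therefore sum to at most $e^{Cr}$. The coefficients of $e^{\pm j\theta}$ in $v$ have absolute sum below $1$. It follows that
$$\sum_s|F_s|\le e^{Cr},\qquad\max_s|F_s|\le e^{Cr}/j\le ae^{Cr}.$$
On the support of $f$ we have $s^2/n\le64r^2/T^2\le3r$, so (3) gives $|f|\le Te^{Cr}$. By (1),
$$\mathbb E_\theta|f|\le w(\theta)e^{Cr+8r|\theta|/a},$$
which proves part 2. For $|\theta|\le a$, we also have $F(\theta)\ge R(a/\lambda)\ge c/(1+r)$. This gives the last claim of part 1. □

**Proof of Theorem 1.** Take $\kappa\le1/C_2$ and $M_0\ge e^{1/\kappa}$. If $r=0$, then $n_{\min}<1/\kappa$ and $K\le Me^{1/\kappa}$. For large $C$ we get $\rho M\ge K$, so accepting is correct.

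Now let $r\ge1$. Since $L+C_2r\le2n_k$, we have $a_k\le3$ and
$$24r\le a_k^2n_k\le4(L+C_2r)=(\delta r)^2.$$
Thus Lemma 7 applies. If $|\theta_k|>a_k$, convexity of $\ln\cosh$ gives $w(\theta_k)\le w(a_k)^{|\theta_k|/a_k}$. Both $p(\theta_k)$ and $\mathbb E|f_k|$ are then at most $\varepsilon e^{-12r}$. Summed over all such tasks, each is at most $Me^{-12r}\le\delta M$, because $\delta\ge1/r$.

Let $Z=\sum_kf_k(S_k)$, and let $Y$ be the sum of $\mathbb Ef_k$ over the tasks with $|\theta_k|\le a_k$. Lemma 7 gives
$$\mathcal E-\delta M\le Y\le(1+C_1\delta)\mathcal E,\qquad|\mathbb EZ-Y|\le\delta M,$$
$$|f_k|\le\delta e^{Cr},\qquad\sum_k\mathbb E|f_k|\le e^{C_1r}Y+\delta M.$$

Put $Y_0=(1+C_1\delta)M$, so that the algorithm's threshold is $Y_0+2\delta M$.

- If $\mathcal E<M$, a wrong decision requires $Z$ to exceed its mean by $t=\delta M$.
- If $\mathcal E>Y_0+5\delta M$, it requires $Z$ to fall below its mean by $t=Y-Y_0-3\delta M$.

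In both cases $t\ge\delta M$ and $Y\le M+Ct$, so $\operatorname{Var}Z\le\delta e^{Cr}(M+t)$. Bernstein's tail inequality bounds the probability of a wrong decision by
$$\exp\left(-\frac{e^{-Cr}t^2}{\delta(M+t)}\right)\le\exp\left(-\frac{e^{-Cr}\delta M}{1+\delta}\right)\le\exp(-Me^{-C'r}).$$
Here $C'$ does not depend on $\kappa$. Taking $\kappa\le1/(2C')$ makes the bound at most $e^{-\sqrt M}$.

Finally, $r\ge\frac\kappa2\min\{\ell,n_{\min}\}$. If $\ell\le n_{\min}$, then $\delta\le C\sqrt{L+\ell}/\ell$, and $L+\ell=\ln K$. Otherwise $L\le n_{\min}$ gives $\delta\le C/\sqrt{n_{\min}}$. □

For the lower bounds, say that two finite measures *match to order $r$* if they give the same integral to every polynomial of degree at most $r$.

**LEMMA 8.** *Let $g$ be even and continuous on $[-a,a]$, with $\alpha\min\{1,\sigma|x|\}\le g(0)-g(x)\le\sigma|x|$ for some $\alpha,\sigma>0$. Suppose $\delta=\sigma a/r\le1$. There are probability measures $\nu_0,\nu_1$ on $[-a,a]$ that match to order $r$ and satisfy $\int g\,d(\nu_1-\nu_0)\ge c_\alpha\delta$, where $c_\alpha>0$ depends only on $\alpha$.*

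*Proof.* Rescale so that $a=1$ and $\sigma=\delta r$. Let $P$ be an even best uniform approximation to $g$ of degree at most $r$, with error $E$. By the Hahn–Banach and Riesz theorems, some pair of matching probability measures has gap $2E$. It remains to bound $E$ from below.

Let $m\in\{r,r+1\}$ be odd. Define an even polynomial $A$ of degree $m-1$ by $A(\sin\phi)=\sin(m\phi)/(m\sin\phi)$. On $[-1,1]$ we have $|A(x)|\le\min\{1,1/(r|x|)\}$, and $A(x)\ge\frac12$ when $|x|\le1/(4r)$.

The polynomial $H=(P-P(0))A$ is even, vanishes at $0$, has degree at most $2r$, and satisfies $|H|\le2E+\delta$. Bernstein's derivative inequality [3] says that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative at most $d/\sqrt{1-x^2}$ in absolute value. Applying it twice gives $|H''|\le Cr^2(2E+\delta)$ on $[-\frac14,\frac14]$. Hence, for $0<y\le\frac14$,
$$\tfrac12(\alpha\delta y-2E)\le|H(y/r)|\le Cy^2(2E+\delta).$$
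Choosing $y=\min\{\frac14,\alpha/(4C)\}$ gives $E\ge c_\alpha\delta$. □

**LEMMA 9.** *Let $0<a\le3$, $r\ge1$ and $\delta=a\sqrt n/r$. There are finite measures $\nu_0,\nu_1$ on $[-a,a]$ that match to order $r$, with*
$$\int R\,d\nu_0\le\tfrac12,\qquad\int R\,d(\nu_1-\nu_0)\ge c\delta.$$
*If $\delta$ is at least an absolute constant $\delta_0\ge1$, they also have the following property. For every real $s$, the measures $e^{s\theta}\nu_0$ and $e^{s\theta}\nu_1$ can be coupled so that paired points are within $\pi a/r$ of each other, leaving only mass $|\int e^{s\theta}d(\nu_1-\nu_0)|$ unpaired.*

*Proof.* Let $m\in\{r,r+1\}$ be odd. Take as nodes $0$ and the points $ax_i$, where $x_i=\cos(i\pi/m)$ for $0\le i\le m$. Let $\nu$ be the divided difference on these $m+2$ nodes, viewed as a signed measure and normalised by $\nu(\{0\})=1$. It annihilates all polynomials of degree at most $m$.

In the variable $x=\cos\phi$, the node polynomial is proportional to $x\sin\phi\sin m\phi$. Its derivative in $x$ has absolute value $1$ at $0$, $m|x_i|$ at the interior $x_i$, and $2m$ at $\pm1$. Thus $|\nu(\{ax_i\})|\le1/(m|x_i|)$. The $k$th smallest positive $x_i$ is at least $(2k-1)/m$, so Lemma 6(2) gives
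$$\int_{\theta\ne0}R\,d|\nu|\le\frac C{a\sqrt n}\sum_i\frac1{mx_i^2}\le\frac{C'}\delta .$$

Let $\delta_0=\lceil4C'\rceil$. If $\delta\ge\delta_0$, let $\nu_1,\nu_0$ be the positive and negative parts of $\delta\nu/(2C')$. Then $\int R\,d\nu_0\le\frac12$ and $\int R\,d\nu_1\ge\delta/(4C')$, so the gap is at least $\delta/(8C')$. If $\delta<\delta_0$, apply Lemma 8 to $R$ with degree $\delta_0r$, using Lemma 6(4).

For the coupling, we may assume $s\ge0$ by reflection. Order the nodes as $y_0<\dots<y_d$. Up to a common factor, the weight of $y_k$ is $\omega_k=1/\prod_{i\ne k}(y_k-y_i)$, which has sign $(-1)^{d-k}$. The partial sum $A_j=\sum_{k\le j}\omega_ke^{sy_k}$ is the divided difference on $y_0,\dots,y_j$ of
$$(-1)^{d-j}\,\frac{e^{sy}}{\prod_{i>j}(y_i-y)}.$$
The fraction has nonnegative derivatives of all orders on $[y_0,y_j]$, so $(-1)^{d-j}A_j\ge0$. Hence $|\omega_j|e^{sy_j}=|A_{j-1}|+|A_j|$, with $A_{-1}=0$.

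For each $j<d$, pair mass $|A_j|$ at $y_j$ with the same mass at $y_{j+1}$. These nodes have weights of opposite signs and are within $\pi a/m$ of each other. Only $|A_d|$ is left unpaired. □

**LEMMA 10.** *Let $M\ge M_0$, $M'=M-5\sqrt M$ and $\gamma\ge M^{-1/4}$. Suppose that each task has priors $\Pi_0,\Pi_1$ on $\theta$ with*
$$\int p\,d\Pi_0=M'/K,\qquad\int p\,d(\Pi_1-\Pi_0)\ge\gamma\varepsilon.$$
*If a test's observations under the two product priors are within total variation distance $\frac14$, then it is not an $(M,1+\gamma/2)$-audit.*

*Proof.* Under either prior, $\mathcal E$ is a sum of independent variables in $[0,\frac12]$. If its mean is $x$, its variance is at most $x/2$, so $|\mathcal E-x|<5\sqrt x$ with probability at least $49/50$.

On this event, $\mathcal E<M$ under the first prior. Under the second, $\mathcal E\ge(1+\gamma)(M-10\sqrt M)>(1+\gamma/2)M$. An audit's acceptance probabilities would therefore differ by at least $\frac23\cdot\frac{49}{50}-\frac13-\frac1{50}>\frac14$. □

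**Proof of Theorem 2.** We give two constructions. Each is applied separately to every task, with $n=n_k$.

*First construction.* Define $b>0$ by $p(b)=\varepsilon/4$. Since $p(3)\le e^{-2n}/2\le\varepsilon^2/2$, we have $b\le3$. Lemma 6(1) gives $p(b)\ge\frac12e^{-z^2/2-z}$ for $z=b\sqrt n$. Since $L>2$, it follows that $b\sqrt n\ge\sqrt{2L/3}$.

Let $r=\lceil2\ell\rceil$ and $0<a\le b/16$, and take $\nu_0,\nu_1$ from Lemma 9. They have equal masses, which are at most $1/(2R(a))$. The prior $\Pi_i$ has four parts:

- mass $\frac14$ at each of $\pm b$;
- the measure $\frac\varepsilon8\nu_i(d\theta)/w(\theta)$, whose mass is at most $\varepsilon/(16p(a))\le\frac14$;
- an atom at $0$, the same for both $i$, chosen so that $\int p\,d\Pi_0=M'/K$;
- the remaining mass at $+\infty$.

The first two parts contribute at most $3\varepsilon/16$ to $\int p\,d\Pi_0$. The atom at $0$ thus has mass in $[0,2\varepsilon]$, and at least $\frac18$ remains at $+\infty$. By (2) and Lemma 9,
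$$\int p\,d(\Pi_1-\Pi_0)\ge c\,\varepsilon\,a\sqrt n/r.\tag{5}$$

Let $m_i$ be the law of $S$ under $\Pi_i$. Then
$$m_1(s)-m_0(s)=D_s-\mathbf 1\{s=n\}\sum_{s'}D_{s'},\qquad D_s=\frac\varepsilon8\pi_s\int e^{s\theta}d(\nu_1-\nu_0).$$
We have $m_i(n)\ge\frac18$, and the atoms at $\pm b$ give
$$m_i(s)\ge\Gamma_s:=\frac{\varepsilon\pi_se^{b|s|}}{16R(b)}.$$
The Taylor remainder of $e^{s\theta}$ after degree $r$ is at most $4^{-r}e^{4a|s|}$ on $[-a,a]$. Therefore
$$|D_s|\le\frac{\varepsilon\pi_s4^{-r}e^{b|s|/4}}{8R(a)}.$$
Using $\sum_s\pi_se^{-b|s|/2}=2R(b/2)$ and $R(b)\le R(b/2)\le R(a)$, we obtain
$$\frac{|D_s|}{\Gamma_s}\le2\cdot4^{-r},\qquad\Bigl(\sum_sD_s\Bigr)^2\le\sum_s\frac{D_s^2}{\Gamma_s}\le\frac\varepsilon2\,16^{-r}.\tag{6}$$
The middle inequality is Cauchy–Schwarz, with $\sum_s\Gamma_s\le1$.

Thus $\chi^2(m_1\|m_0)\le9\varepsilon16^{-r}$. The leads are sufficient statistics, so the relative entropy over all tasks is at most $9M16^{-r}$. By Pinsker's inequality, the total variation distance is at most $1/M$. Taking $a=b/16$ in (5) and applying Lemma 10 gives
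$$\rho^*(M)\ge1+c\sqrt L/\ell.\tag{7}$$

*Second construction.* Regard $p$ as a function of $x=\tanh\theta$. Lemma 6(4) gives $\frac12-p\ge c\min\{1,\sqrt n|x|\}$. The responses have relative entropy at most $nx^2$ from fair coins, so Pinsker's inequality gives $\frac12-p\le\sqrt n|x|$.

Apply Lemma 8 with $r=\min\{n,\lceil2\ell\rceil\}$ and $a=\frac14\sqrt{r/n}$. It gives probability measures $\nu_0,\nu_1$ with gap at least $c/\sqrt r$. Let $\Pi_i$ consist of $\varepsilon\nu_i$, a common atom at $0$ chosen as before, and the remaining mass at $x=1$.

Code the responses as $y\in\{\pm1\}^n$. Their density with respect to fair coins is $\prod_j(1+xy_j)$. By Parseval's identity, the squared $L^2$ distance between the $\nu_0$-mixture and the $\nu_1$-mixture of these densities is at most
$$4\sum_{j>r}\binom nja^{2j}\le4\sum_{j>r}(e/16)^j\le5^{-r}.$$
The distance is zero if $r=n$. The total variation distance over all tasks is therefore at most $K\varepsilon5^{-\ell}\le\frac14$, and Lemma 10 gives
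$$\rho^*(M)\ge1+c\bigl(\ell^{-1/2}+n_{\max}^{-1/2}\bigr).$$
Together with (7) and $\sqrt{\ln K}\le\sqrt L+\sqrt\ell$, this proves the theorem. □

**Proof of Corollary 3.** Since $n_{\min}\ge\ln K$, Theorem 1 holds with $\rho(M)=1+C\sqrt{\ln K}/\ln M$. Choose $M_\beta=\lceil C\ln^2(1/\beta)\rceil\ge M_0$ large enough that $\sum_{M\ge M_\beta}e^{-\sqrt M}\le\beta/2$ and $2e^{-\sqrt{M_\beta}/3}\le\beta/2$.

Run CrowdAudit for every integer $M\in[M_\beta,K]$. Let $V$ be the minimum of $\max\{K,M_\beta\}$ and the values $\rho(M)M$ over accepted $M$. With probability at least $1-\beta/2$, no run errs. Then $V\ge\bar M$. Moreover, $\lfloor\bar M\rfloor+1$ is either accepted or larger than $K$, so $V\le\rho(\bar M)(\bar M+1)$.

Bernstein's tail inequality gives $\Delta\le\bar M+\bar M^{3/4}$ with probability at least $1-\beta/2$. Set $\hat U=V+V^{3/4}$. The extra factors are absorbed because $\bar M^{-1/4}\le C\sqrt{\ln K}/\ln\bar M$. □

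**Proof of Theorem 4.** Since $\sqrt L/\ell\le\sqrt{\ln K}/\ell\le1+\sqrt L/\ell$, we may replace $\ln K$ by $L$ in the statement.

*Upper bound.* Theorem 1 gives the factor $C(1+\sqrt L/\ell)$. This suffices when $Q<C_3$, because $n\ge L$. Otherwise $1\le h\le\sqrt n\le M$, so Recount is well defined.

Let $\tau$ be the time that the new responses to a task take to reach a lead of $\pm h$. The gambler's ruin formula gives
$$\mathbb E\tau=h\tanh(h\theta)/\tanh\theta\le h^2,$$
with value $h^2$ at $\theta=0$. From any state, the walk stops before it has moved by $2h$, so its expected remaining time is at most $4h^2$. Hence $\mathbb E\tau^2\le8h^2\mathbb E\tau$.

For $|\theta|\le3$, the mean $\mathbb E\tau$ has order $h^2/(1+h|\theta|)$. By (1) and (3), $P_\theta\{|S|\le1\}$ has order $w(\theta)/\sqrt n$. Lemma 6(2) and $h\le\sqrt n$ then give
$$c\,h^2p(\theta)/\sqrt n\le P_\theta\{|S|\le1\}\,\mathbb E\tau\le C\,h\,p(\theta).$$
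For $|\theta|>3$, the middle expression is at most $Che^{-2(n-1)}\le Ch\varepsilon$, and $p(\theta)\le\varepsilon$.

Let $Z$ be the number of responses that step 3 would use without the limit. It is a sum of independent contributions from the tasks, and
$$c\,\frac{h^3}{\sqrt n}\cdot\frac{\mathcal E-M}M\le\mathbb EZ\le Ch^2\,\frac{\mathcal E+M}M,\qquad\operatorname{Var}Z\le8h^2\mathbb EZ.$$
Choose $C_3\ge50$ large enough that $\mathcal E<M$ implies $\mathbb EZ\le C_3h^2/3$. In that case Markov's inequality shows that Recount accepts with probability at least $2/3$.

If $\mathcal E>(1+C\sqrt n/h)M$ with $C$ large, then $\mathbb EZ\ge2C_3h^2$. By Chebyshev's inequality, Recount accepts with probability at most $32h^2/\mathbb EZ<1/3$. Finally, $\sqrt n/h\le C(1+\sqrt{n/Q})$.

*Lower bound.* Let $\delta=c_*\min\{\sqrt L/\ell,\sqrt{n/Q}\}$ for a small absolute constant $c_*$. If $\delta<\delta_0$, the claim follows from $\rho_Q^*\ge1$. Otherwise $Q\le n\le M^2$.

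Use the first construction in the proof of Theorem 2 with $a=\delta r/\sqrt n$, which is at most $b/16$ when $c_*$ is small. By (5) and Lemma 10, it suffices to show that the transcripts of any audit under the two priors are within total variation distance $\frac14$.

Fix $s$, and consider the two measures $\Pi_i(d\theta)P_\theta\{S=s\}$. Pair their common atoms identically, and pair their $\nu_i$ parts using Lemma 9. The mass left unpaired on either side is at most
$$|D_s|+\mathbf 1\{s=n\}\Bigl|\sum_{s'}D_{s'}\Bigr|\le10\cdot4^{-r}m_i(s),$$
by (6). Normalising the paired part gives a random pair $(\theta^0,\theta^1)$ whose coordinates are equal or within $\pi\delta/\sqrt n$ of each other. The law of $\theta^i$ is within total variation distance $10\cdot4^{-r}$ of the posterior of $\theta$ given $S=s$ under $\Pi_i$.

Generate experiment $i$ by drawing all the leads first. Draw a task's parameter from its posterior only when the audit first queries that task. We now modify the experiments in two ways.

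- Replace each posterior draw by $\theta^i$. At most $Q$ tasks are queried, so this changes each transcript law by at most $10Q4^{-r}\le10M^{2-2\ln4}$.
- In experiment $1$, draw the leads from $m_0$ in place of $m_1$. This changes its law by at most $1/M$.

For $M\ge M_0$, these changes total at most $\frac18$. The leads and the pairs now have the same joint law in both experiments, so we may condition on them.

Since $(\ln\cosh)''\le1$, each new response contributes relative entropy at most $\pi^2\delta^2/(2n)$, whichever task is queried. By the chain rule, the total is at most $\pi^2c_*^2/2$. For small $c_*$, Pinsker's inequality bounds the remaining distance by $\frac18$. □

**Proof of Theorem 5.** For even $n$, we have $\pi_0=\binom n{n/2}2^{-n}$ and $\pi_0/2\le R\le\frac12$. The number $Z$ of ties therefore satisfies
$$2\pi_0\mathcal E\le\mathbb EZ\le2\mathcal E,\qquad\operatorname{Var}Z\le\mathbb EZ.$$
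By Chebyshev's inequality, accepting when $Z\le2M+3\sqrt M$ achieves the factor $(1+5/\sqrt M)/\pi_0$.

For the lower bounds, fix $u>0$. Put $\lambda_0=(M-6\sqrt M)/p(u)$ and $\lambda_1=\lambda_0w(u)$. For large $K$, choose $b$ with $Kp(b)=e^{-b/2}$, so that $b\to\infty$. For every admissible $s>0$, (1) and (2) give
$$KP_b\{S=s\}\ge2\pi_se^{b/2}\to\infty.$$

Let $\Pi_0$ put mass $\lambda_0/K$ at $u$, and let $\Pi_1$ put mass $\lambda_1/K$ at $0$. Each divides its remaining mass equally between $\pm b$. Let $m_i$ be the resulting law of $S$.

- For admissible $s\ne0$, we have $m_1(s)-m_0(s)=O(1/K)$ and $Km_0(s)\to\infty$.
- For even $n$, the choice of $\lambda_1$ gives $m_1(0)-m_0(0)=o(1/K)$, while $m_0(0)\ge\lambda_1\pi_0/K$.

Thus $K\chi^2(m_1\|m_0)\to0$, and the two experiments become indistinguishable.

The means of $\mathcal E$ tend to $M-6\sqrt M$ and $(M-6\sqrt M)/(2R(u))$. The concentration argument of Lemma 10 now gives
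$$\liminf_{K\to\infty}\rho^*(M)\ge\frac{1-C/\sqrt M}{2R(u)}.$$
As $u\to\infty$, the denominator tends to $\pi_0$ for even $n$ and to $0$ for odd $n$. □

## 7. REFERENCES

[1] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

[2] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[4] A. Jaffe, B. Nadler, and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. *AISTATS*, 2015.

[5] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[6] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NIPS*, 2016.

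[7] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[8] Y. Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. *arXiv:2605.05592*, 2026.

[9] J. Loper and J. Regier. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. *arXiv:2208.01745*, 2024.

[10] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*, 2021.

[11] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NIPS*, 2017.

[12] L. Tran-Thanh, M. Venanzi, A. Rogers, and N. R. Jennings. Efficient budget allocation with accuracy guarantees for crowdsourcing classification tasks. *AAMAS*, 2013.

[13] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

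[14] C. Yu and P. D. Hoff. Adaptive sign error control. *arXiv:1801.00152*, 2018.

[15] Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. *arXiv:2612.48663*.
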